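\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Dynamic Regret Linear in the Path Length in\\ Non-Smooth Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization with one subgradient per round, the standard regret guarantee against the per-round minimizers is $O(\sqrt{T(1+\cP_T)})$, where $\cP_T$ is their path length. Beyond one dimension, regret linear in $\cP_T$ has required extra structure, such as smoothness, or access to the whole loss function. Whether general Lipschitz losses force a polynomial dependence on $T$ in fixed dimension has remained open.

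We show that they do not. On any compact convex set in $\R^d$, an algorithm that does not know $\cP_T$ has dynamic regret $O((\sqrt{d\log T}+\log T)(1+\cP_T))$, and it can be implemented in randomized polynomial time. With a matching lower bound, this determines the minimax regret as $\min\{\sqrt d(1+\cP_T),\sqrt{T(1+\cP_T)}\}$ up to a logarithmic factor. A factor $\log T/\log\log T$ is unavoidable even for $d=1$.

The same algorithm bounds absolute regret and constraint violation simultaneously when the constraints change over time. For exp-concave losses it has regret $\widetilde O(d^{1/3}T^{1/3}(1+\cP_T)^{2/3})$ against every comparator sequence, and we show that this dependence on $d$ is optimal.
\end{abstract}

\section{Introduction}

Many sequential decision problems require a learner to follow an optimum that moves. Online convex optimization (OCO) \cite{zinkevich} is the standard model for them. At round $t$ the learner picks $x_t$ from a compact convex set $\X\subset\R^d$, pays $f_t(x_t)$ for an unknown convex function $f_t$, and observes one subgradient
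\[
\nabla_t\in\partial f_t(x_t).
\]
The \emph{dynamic regret} against a sequence $\mathbf u=(u_1,\dots,u_T)\in\X^T$, and the \emph{path length} of that sequence, are
\[
R(T;\mathbf u)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr),\qquad
\cP_T(\mathbf u)=\sum_{t=2}^T\|u_t-u_{t-1}\|.
\]
The most demanding benchmark is a sequence $\mathbf u^*$ of per-round minimizers.

\subsection{Tracking a Moving Minimizer}

Suitably tuned gradient descent has regret $O(\sqrt{T(1+\cP_T)})$, which is optimal for arbitrary comparators \cite{zinkevich,ader}. The comparator in that lower bound is not a sequence of minimizers, and better rates against $\mathbf u^*$ are known in special cases. Mokhtari et al.~\cite{mokhtari} obtain $O(1+\cP_T)$ for smooth, strongly convex losses. Yang et al.~\cite{yang} obtain it for smooth losses whose gradients vanish at the minimizers, and for Lipschitz losses that are revealed in full. They also show that the square-root rate is optimal when gradients are noisy. In one dimension, Paes Leme et al.~\cite{moving} follow a moving value from above/below feedback, with error linear in its movement up to logarithmic factors.

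\subsection{Locating a Fixed Minimizer}

When all losses share a minimizer, the problem is a cutting-plane game, which also underlies online inverse optimization \cite{barmann}. Here the regret was reduced from $O(d\log T)$ \cite{gollapudi,density,stbo} to $O(d)$ \cite{cai} and then to the optimal $O(\sqrt d)$ \cite{gupta}. Sakaue~\cite{sakaue} studies the related minimax small-loss regret. As far as we know, the bounds in this line of work are for a comparator that does not move.

\subsection{Limitations of Existing Guarantees}

\paragraph{Smooth versus non-smooth losses.}
The gradient of a smooth loss shrinks near an interior minimizer, so it tells the learner how long a step to take. The subgradient of an absolute, hinge or pinball loss gives no such information. To our knowledge, the minimax regret against $\mathbf u^*$ for Lipschitz losses and exact subgradients was unknown for $d\ge2$, even as to the exponent of $T$.

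\paragraph{Fixed versus moving targets.}
Cutting-plane methods rely on old cuts, and these become invalid once the target moves. One can instead apply a dynamic regret bound for exp-concave losses \cite{baby1,baby2,mixability} to a quadratic surrogate. This gives $\widetilde O(d+d\,T^{1/3}\cP_T^{2/3})$, which is still polynomial in $T$.

\subsection{Problem Formulation and Results}

Throughout, $\X$ has diameter $D>0$, the horizon $T\ge2$ is known, each $f_t$ is convex and $G$-Lipschitz, and $\|\nabla_t\|\le G$. Let
\[
\kappa=\sqrt{2d\ln T}+2\ln T .
\]

Our starting point is a reduction that Vaze~\cite{vaze} uses for online conformal prediction. He views the coverage bit as a subgradient of a pinball surrogate and takes the per-round optimum as comparator. Every term of the surrogate regret is then nonnegative. A bound on the signed sum is therefore a bound on absolute errors, and it transfers to other objectives afterwards. The signed bound used in \cite{vaze} is that of gradient descent, so the resulting rate is $\sqrt{T(1+\cP_T)}$.

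We use this absence of cancellation a second time, inside the regret bound. For feedback vectors with $\|g_t\|\le1$, write
\[
\ell_t=\ip{g_t}{x_t-u_t}.
\]
We construct an algorithm that guarantees, for every comparator sequence,
\begin{equation}\label{eq:master}
\sum_{t=1}^T\ell_t\le16\sqrt{\kappa\,\bigl(D+\cP_T(\mathbf u)\bigr)\sum_{t=1}^T|\ell_t|}\,.
\end{equation}
If every $\ell_t$ is nonnegative, the two sums are equal, and both are at most $256\kappa(D+\cP_T(\mathbf u))$. We apply \eqref{eq:master} to three models.

\subsection{Model I: Lipschitz Convex Losses}\label{sub:m1}

The losses are chosen by an adaptive adversary. For any choice of $u_t^*\in\arg\min_\X f_t$, we prove
\[
R(T;\mathbf u^*)\le256\,G\kappa\,\bigl(D+\cP_T(\mathbf u^*)\bigr).
\]
With our lower bound, this shows that the minimax regret on a ball, subject to $\cP_T(\mathbf u^*)\le P\le(T-1)D$, is
\begin{equation}\label{eq:minimax}
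\widetilde\Theta\Bigl(G\min\bigl\{\sqrt d\,(D+P),\ \sqrt{TD(D+P)}\bigr\}\Bigr).
\end{equation}

\paragraph{Relation to convex body chasing.}
Our algorithm uses the Steiner point of a work function. This device is due to Sellke~\cite{sellke} and, in a related form, Argue et al.~\cite{argue}, following Bubeck et al.~\cite{bubeck}. It gives competitive ratio $O(\sqrt{d\log T})$ in chasing, where the algorithm sees each request in full. Our learner sees one subgradient and does not know its own suboptimality, so it cannot form the true work function. The new step is Lemma~\ref{lem:kink}, which shows that a kinked surrogate built from that subgradient suffices.

\subsection{Model II: Time-Varying Constraints}\label{sub:m2}

Round $t$ also has a nonempty closed convex feasible set $\X_t\subseteq\X$, unknown when $x_t$ is chosen. Besides $\nabla_t$, the learner observes the unit vector $n_t$ in the direction $x_t-\Pi_{\X_t}(x_t)$, with $n_t=0$ if $x_t\in\X_t$. The benchmark is $u_t^*\in\arg\min_{\X_t}f_t$, and the performance measures are
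\begin{equation}\label{eq:m2}
R_{\rm abs}(T)=\sum_{t=1}^T|f_t(x_t)-f_t(u_t^*)|,\qquad
Q(T)=\sum_{t=1}^T\dist(x_t,\X_t).
\end{equation}
We bound both $R_{\rm abs}(T)/G$ and $Q(T)$ by $O(\kappa(D+\cP_T(\mathbf u^*)))$. Neither Slater's condition nor a common feasible point is needed.

\subsection{Model III: Exp-Concave Losses}\label{sub:m3}

The losses are differentiable and $\alpha$-exp-concave, meaning that $e^{-\alpha f_t}$ is concave, and the comparator is arbitrary. For constant $\alpha,G,D$ we prove
\[
R(T;\mathbf u)=\widetilde O\bigl(d^{1/3}T^{1/3}(1+\cP_T(\mathbf u))^{2/3}\bigr),
\]
and give a matching lower bound. The rate $T^{1/3}\cP_T^{2/3}$ is due to Baby and Wang~\cite{baby1,baby2}, with a larger power of $d$ and either improper predictions or a box domain. Zhang, Zhao and Sugiyama~\cite{mixability} reduce the dimension factor to $d$. Our algorithm plays inside an arbitrary $\X$ and does not know $\alpha$.

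\paragraph{Notation and conventions.}
Norms are Euclidean, $\Pi$ is projection, $x^{(i)}$ is the $i$-th coordinate of $x$, and $z_+=\max\{z,0\}$. A tilde hides factors polynomial in $\log T$.

\section{Model I: Lipschitz Convex Losses}

\subsection{Algorithm: Pinball Steiner Tracker (PST)}

\paragraph{Basic idea.}
We add a small symmetric pinball loss to the linearized loss, which creates a kink on the hyperplane through $x_t$ normal to $g_t$. A work function records the cheapest comparator path for these surrogates, with movement priced at $\lambda$. The potential is a Gaussian average of the conjugate of this work function.

The linear part of the surrogate shifts the conjugate and raises the potential slightly. In the usual analysis, this increase leads to the $\sqrt T$ term. Here the kink lowers the potential by enough to cancel it. Movement is almost free, because it changes the conjugate only at slopes longer than $\lambda$, which have little Gaussian mass.

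\paragraph{Initialization.}
Let $\tau=\sqrt{2\ln T}$, so that $\kappa=\tau(\sqrt d+\tau)$, and let $J=\lceil\log_2T\rceil$. For $j=1,\dots,J$, set
\[
c_j=2^{-j},\quad \sigma_j=\frac{32\tau}{c_j},\quad
\lambda_j=\sigma_j(\sqrt d+\tau)=\frac{32\kappa}{c_j},\quad
w_{1,j}=\frac1J,\quad W_{1,j}\equiv0\text{ on }\X.
\]

\paragraph{Update.} At round $t$:
\begin{enumerate}
\item For each $j$, take any $\hat y_{t,j}\in\X$ within distance $D/T$ of
\begin{equation}\label{eq:steiner}
y_{t,j}=\E_{\xi\sim N(0,\sigma_j^2I)}\Bigl[\arg\max_{v\in\X}\bigl\{\ip{\xi}{v}-W_{t,j}(v)\bigr\}\Bigr].
\end{equation}
\item Play $x_t=\sum_jw_{t,j}c_j\hat y_{t,j}\big/\sum_jw_{t,j}c_j$, and receive $g_t$ with $\|g_t\|\le1$.
\item For each $j$, let $r_{t,j}=\ip{g_t}{x_t-\hat y_{t,j}}$ and set
\begin{align}
\psi_{t,j}(v)&=\ip{g_t}{v-x_t}+c_j\,|\ip{g_t}{v-x_t}|,\label{eq:psi}\\
W_{t+1,j}(u)&=\min_{v\in\X}\bigl\{W_{t,j}(v)+\psi_{t,j}(v)+\lambda_j\|u-v\|\bigr\},\label{eq:work}\\
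w_{t+1,j}&=w_{t,j}\Bigl(1+\frac{c_jr_{t,j}}{2D}\Bigr).\label{eq:prod}
\end{align}
\end{enumerate}
The maximizer in \eqref{eq:steiner} is unique for almost every $\xi$ (Section~\ref{sec:master}). With $\hat y_{t,j}=y_{t,j}$ the algorithm is deterministic. Section~\ref{sec:time} computes valid points $\hat y_{t,j}$ by sampling.

Gaussian smoothing of a conjugate is the standard view of follow-the-perturbed-leader \cite{abernethy}. The aggregation over $j$ is the multi-rate Prod rule of \cite{gaillard}, with surrogates centered at the played point as in MetaGrad \cite{metagrad}.

\subsection{Upper Bound}

\begin{theorem}[Surrogate bound]\label{thm:master}
PST satisfies \eqref{eq:master} for every sequence $g_1,\dots,g_T$ of vectors of norm at most one, however chosen, and every $\mathbf u\in\X^T$.
\end{theorem}

Section~\ref{sec:master} contains the proof.

\begin{theorem}\label{thm:convex}
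Run PST with $g_t=\nabla_t/G$. For $\mathbf u\in\X^T$, let $b=\kappa(D+\cP_T(\mathbf u))$ and $L=\sum_t(f_t(u_t)-\min_\X f_t)$. Then
\[
R(T;\mathbf u)\le256\,Gb+23\sqrt{GbL}.
\]
In particular, $R(T;\mathbf u^*)\le256\,G\kappa(D+\cP_T(\mathbf u^*))$ for every sequence of minimizers $\mathbf u^*$.
\end{theorem}

\begin{proof}
By convexity,
\[
G\ell_t\ge f_t(x_t)-f_t(u_t)\ge-\bigl(f_t(u_t)-\min_\X f_t\bigr).
\]
With $A=\sum_t\ell_t$, this gives $R(T;\mathbf u)\le GA$ and $\sum_t|\ell_t|\le A+2L/G$. We may assume $A>0$. Squaring \eqref{eq:master} gives $A^2\le256bA+512bL/G$. Hence $A\le256b+\sqrt{512bL/G}$.
\end{proof}

\begin{remark}[Transfer to non-convex objectives]
As in \cite{vaze}, the algorithm never uses the objective by which it is judged. Any costs satisfying $0\le e_t\le G\ell_t$ sum to at most $256G\kappa(D+\cP_T(\mathbf u))$. For instance, Theorem~\ref{thm:convex} also bounds the regret against $\mathbf u^*$ for $\Lambda_t\circ f_t$, simultaneously for all nondecreasing $1$-Lipschitz functions $\Lambda_t$.
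\end{remark}

\begin{remark}[Inverse optimization with a drifting objective]
Suppose an agent with hidden utility $u_t\in\X$ picks $a_t$ maximizing $\ip{u_t}{\cdot}$ over a compact set of diameter at most one. The learner recommends $\hat a_t$ maximizing $\ip{x_t}{\cdot}$ over that set, and then sees $a_t$. With $g_t=\hat a_t-a_t$ we have $0\le\ip{u_t}{a_t-\hat a_t}\le\ell_t$. The total utility lost is therefore at most $256\kappa(D+\cP_T(\mathbf u))$.
\end{remark}

\subsection{Minimax Lower Bound}

\paragraph{Two sources of difficulty.}
A move of unit length can change every coordinate by $1/\sqrt d$, while each subgradient may concern only one coordinate. This costs the learner $\sqrt d$. In addition, a subgradient does not reveal how far the minimizer has moved. The learner must search over scales, and a fast search overshoots when the move was small.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
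The following hold for all randomized algorithms.
\begin{enumerate}
\item[(a)] Let $\X$ be a ball of diameter $D$ and let $0\le P\le(T-1)D$. There is a fixed sequence of $G$-Lipschitz convex losses with unique minimizers such that $\cP_T(\mathbf u^*)\le P$ and
\[
\E R(T;\mathbf u^*)\ge\frac G{10}\min\bigl\{\sqrt d\,(D+P),\sqrt{TD(D+P)}\bigr\}.
\]
\item[(b)] Let $\X=[0,1]$ and $T\ge16$. If $\E R(T;\mathbf u^*)\le K(1+\cP_T(\mathbf u^*))$ for every fixed sequence of losses $f_t(x)=|x-u_t^*|$, then $K=\Omega(\log T/\log\log T)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lower}. Gradient descent with step size $\eta$ has regret at most $(7D^2/4+DP)/\eta+\eta G^2T/2$ \cite{zinkevich}, which is $O(G\sqrt{TD(D+P)})$ for the best $\eta$. Together with Theorems~\ref{thm:convex} and~\ref{thm:lower}(a), this proves \eqref{eq:minimax}.

\begin{remark}[The remaining logarithmic gap]\label{rem:gap}
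Let $d\le T$, and consider the smallest $K$ for which regret $KG(D+\cP_T(\mathbf u^*))$ can be guaranteed on a ball. Applying part (b) along a diameter, we have shown
\[
\Omega\Bigl(\sqrt d+\frac{\log T}{\log\log T}\Bigr)\le K\le O\bigl(\sqrt{d\log T}+\log T\bigr).
\]
The two sides differ by a factor $O(\sqrt{\log T})$, which we do not remove. If the minimizer is known to be fixed, the $O(\sqrt d)$ bound of \cite{gupta} is better than ours.
\end{remark}

\section{Model II: Time-Varying Constraints}

Consider the setting of Section~\ref{sub:m2}. We use the classical exact penalty by the distance function. Supantha and Sinha~\cite{supantha} also penalize distance in dynamic constrained OCO, and their bounds grow polynomially with $T$.

\begin{theorem}\label{thm:constraints}
PST with $g_t=(\nabla_t+2Gn_t)/(3G)$ satisfies
\[
R_{\rm abs}(T)\le768\,G\kappa\bigl(D+\cP_T(\mathbf u^*)\bigr),\qquad
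Q(T)\le768\,\kappa\bigl(D+\cP_T(\mathbf u^*)\bigr).
\]
\end{theorem}

\begin{proof}
The function $F_t=f_t+2G\dist(\cdot,\X_t)$ is convex and $3G$-Lipschitz, and $3Gg_t\in\partial F_t(x_t)$. For $x\in\X$, put $e=f_t(x)-f_t(u_t^*)$ and $\delta=\dist(x,\X_t)$. Since $f_t(u_t^*)\le f_t(\Pi_{\X_t}(x))$, we have $e\ge-G\delta$. Therefore
\[
F_t(x)-F_t(u_t^*)=e+2G\delta\ge\max\{|e|,G\delta\}.
\]
So $u_t^*$ minimizes $F_t$ over $\X$, and the regret for $F_t$ dominates both $R_{\rm abs}(T)$ and $GQ(T)$. Apply Theorem~\ref{thm:convex} to $F_t$.
\end{proof}

\begin{remark}
The adversarial model of \cite{vaze} corresponds to $\X=[0,Q_{\max}]$, $\X_t=[r_t,Q_{\max}]$ and $f_t(q)=q$, where $r_t$ is the conformity score. The coverage bit determines $n_t$. Theorem~\ref{thm:constraints} gives $\sum_t|q_t-r_t|=O((Q_{\max}+\cP_T)\log T)$, consistent with the scalar result of \cite{moving}.
\end{remark}

\section{Model III: Exp-Concave Losses}

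Consider the setting of Section~\ref{sub:m3}, and let $\beta=\frac12\min\{\alpha,1/(4GD)\}$. By \cite[Lemma 3]{hazan}, for every $u\in\X$,
\begin{equation}\label{eq:curv}
f_t(x_t)-f_t(u)\le\ip{\nabla_t}{x_t-u}-\frac\beta2\ip{\nabla_t}{x_t-u}^2 .
\end{equation}

\subsection{Upper Bound}

\begin{theorem}\label{thm:exp}
PST with $g_t=\nabla_t/G$ satisfies, for every $\mathbf u\in\X^T$,
\[
R(T;\mathbf u)\le24\,(T/\beta)^{1/3}\bigl(G\kappa(D+\cP_T(\mathbf u))\bigr)^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $b=\kappa(D+\cP_T(\mathbf u))$ and $z=G\sum_t|\ell_t|$. By \eqref{eq:curv}, \eqref{eq:master} and Cauchy--Schwarz,
\[
R(T;\mathbf u)\le16\sqrt{Gbz}-\frac{\beta z^2}{2T}.
\]
The right side is largest at $z^{3/2}=8T\sqrt{Gb}/\beta$, where it equals $24(T/\beta)^{1/3}(Gb)^{2/3}$.
\end{proof}

\subsection{Minimax Lower Bound}

\begin{theorem}\label{thm:explower}
Let $\X$ be the unit ball and $3\le P\le T/d^2$. For every randomized algorithm there are $\frac18$-exp-concave, $4$-Lipschitz losses and a sequence $\mathbf u$ with $\cP_T(\mathbf u)\le P$ such that $\E R(T;\mathbf u)\ge\frac1{11}d^{1/3}T^{1/3}P^{2/3}$.
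\end{theorem}

The proof is in Section~\ref{sec:explower}. Thus Theorem~\ref{thm:exp} is optimal in $d$, $T$ and $P$ on this range, up to logarithmic factors. It does not recover the logarithmic regret that is possible when $P=0$.

\section{Conclusions}

For Lipschitz convex losses, one subgradient per round suffices to follow the minimizers at a cost of $\widetilde O(\sqrt d)$ per unit of their movement. The rate $\sqrt{T(1+\cP_T)}$ is optimal against this benchmark only when $d$ is roughly $T/(1+\cP_T)$ or larger. All three upper bounds come from one inequality between the signed and the absolute surrogate regret. Two questions remain: closing the gap in Remark~\ref{rem:gap}, and reducing the running time, which is polynomial but far above that of gradient descent.

\section{Proof of Theorem~\ref{thm:master}}\label{sec:master}

Fix $j$ and drop it from the notation, so that $c\le1/2$ and $\xi\sim N(0,\sigma^2I)$. Expectations in this section are over $\xi$ only, with the run of the algorithm held fixed. Define
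\[
h_t(z)=\max_{v\in\X}\{\ip zv-W_t(v)\},\qquad
\tilde h_t(z)=\max_{v\in\X}\{\ip zv-W_t(v)-\psi_t(v)\},\qquad
\Phi_t=\E h_t(\xi).
\]
The maxima are attained because $W_t$ is $\lambda$-Lipschitz. The function $h_t$ is convex and Lipschitz, so it is differentiable almost everywhere. Every maximizer is a subgradient of $h_t$. Hence, wherever $h_t$ is differentiable, the maximizer is unique and equals $\nabla h_t\in\X$. In particular, $y_t=\E\nabla h_t(\xi)\in\X$.

\subsection{Step 1: Shifting the Gaussian}

\begin{lemma}\label{lem:shift}
Let $\|g\|\le1$ and $0\le a\le3/2$, and let $\phi$ be measurable with $|\phi|\le D$. Then
\[
|\E\phi(\xi-ag)-\E\phi(\xi)|\le\frac c4\,\E|\phi(\xi)|+\frac{4D}T.
\]
\end{lemma}

\begin{proof}
We have $\E\phi(\xi-ag)=\E[\phi(\xi)\rho(\xi)]$, where
\[
\rho(z)=\exp\Bigl(-\frac{a\ip gz}{\sigma^2}-\frac{a^2\|g\|^2}{2\sigma^2}\Bigr).
\]
Let $\mathcal E=\{z:|\ip gz|\le2\tau\sigma\}$, and note that $\tau\sigma\ge64$. On $\mathcal E$,
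\[
|\ln\rho|\le\frac{3\tau}\sigma+\frac9{8\sigma^2}\le\frac{4\tau}\sigma=\frac c8,
\]
so $|\rho-1|\le c/4$. This gives the first term. The complement of $\mathcal E$ contributes at most
\[
D\,\E\bigl[(1+\rho(\xi))\mathbf 1\{\xi\notin\mathcal E\}\bigr]
=D\bigl(\Pr(\xi\notin\mathcal E)+\Pr(\xi-ag\notin\mathcal E)\bigr).
\]
Each of these two events implies $|\ip g\xi|>\tau\sigma$, which has probability at most $2e^{-\tau^2/2}=2/T$.
\end{proof}

\subsection{Step 2: The Kink Pays for the Shift}

\begin{lemma}\label{lem:kink}
With $\bar r_t=\ip{g_t}{x_t-y_t}$,
\[
\E\tilde h_t(\xi)-\Phi_t\le\bar r_t-\frac c2|\bar r_t|+\frac{6D}T.
\]
\end{lemma}

\begin{proof}
Let $p(z)=\ip{g_t}{x_t-\nabla h_t(z)}$, with $p(z)=0$ where the gradient does not exist. Then $|p|\le D$ and $\E p(\xi)=\bar r_t$. Put $m=\E|p(\xi)|\ge|\bar r_t|$. For fixed $\xi$, consider the convex function
\[
\varphi(a)=h_t(\xi-ag_t)+a\ip{g_t}{x_t}.
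\]
By Fubini's theorem, for almost every $\xi$ we have $\varphi'(a)=p(\xi-ag_t)$ for almost every $a$.

Let $I=[1-c,1+c]$. By \eqref{eq:psi}, $\psi_t(v)\ge a\ip{g_t}{v-x_t}$ for all $a\in I$ and all $v$. Therefore
\[
\tilde h_t(\xi)\le\min_{a\in I}\varphi(a).
\]
A convex function on $I$ decreases to its minimum and then increases, so
\[
\int_I|\varphi'|=\varphi(1-c)+\varphi(1+c)-2\min_I\varphi .
\]
Since $\varphi(0)=h_t(\xi)$, the last two displays give
\[
\tilde h_t(\xi)-h_t(\xi)\le\frac12\int_0^{1-c}\varphi'+\frac12\int_0^{1+c}\varphi'-\frac12\int_I|\varphi'|.
\]
The first two integrals have total weight $1$, and the third has weight $c$. Take expectations, and apply Lemma~\ref{lem:shift} to $p$ in the first two and to $|p|$ in the third:
\[
\E\tilde h_t(\xi)-\Phi_t
\le\Bigl(\bar r_t+\frac{cm}4+\frac{4D}T\Bigr)-c\Bigl(m-\frac{cm}4-\frac{4D}T\Bigr)
\le\bar r_t-\frac{cm}2+\frac{6D}T .
\]
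Finally, use $m\ge|\bar r_t|$.
\end{proof}

\subsection{Step 3: Movement of the Comparator}

For $u,v\in\X$ we have $\ip\xi{u-v}-\lambda\|u-v\|\le D(\|\xi\|-\lambda)_+$. By \eqref{eq:work},
\[
h_{t+1}(\xi)\le\tilde h_t(\xi)+D(\|\xi\|-\lambda)_+ .
\]
Gaussian concentration gives $\Pr(\|\xi\|>\sigma(\sqrt d+s))\le e^{-s^2/2}$ for $s\ge0$. Hence
\[
\E(\|\xi\|-\lambda)_+\le\sigma\int_\tau^\infty e^{-s^2/2}\,ds\le\frac\sigma\tau e^{-\tau^2/2}=\frac{32}{cT}.
\]
The map $r\mapsto r-c|r|/2$ is $2$-Lipschitz, and $|r_t-\bar r_t|\le D/T$. Combining these facts with Lemma~\ref{lem:kink} and $8\le4/c$,
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le r_t-\frac c2|r_t|+\frac{36D}{cT}.
\end{equation}

\subsection{Step 4: Aggregation}

Since $|r_{t,i}|\le D$, all weights stay positive. The choice of $x_t$ gives $\sum_iw_{t,i}c_ir_{t,i}=0$, so by \eqref{eq:prod} the weights always sum to one. With $\eta=c/(2D)$, it follows that $\sum_t\ln(1+\eta r_t)\le\ln J$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $\eta r_t^2\le c|r_t|/2$. Therefore
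\begin{equation}\label{eq:meta}
\sum_{t=1}^T\Bigl(r_t-\frac c2|r_t|\Bigr)\le\frac{2D\ln J}c\le\frac{\tau^2D}c .
\end{equation}

\subsection{Step 5: Telescoping and Balancing}

For any $v_0\in\X$ we have $\Phi_1=\E\max_{v\in\X}\ip\xi{v-v_0}\le D\sigma\sqrt d$. Sum \eqref{eq:step} over $t$, and use \eqref{eq:meta} and $31\tau^2\ge62\ln2>36$:
\[
\Phi_{T+1}\le\frac Dc\bigl(32\tau\sqrt d+\tau^2+36\bigr)\le\frac{32\kappa D}c .
\]
In the other direction, unrolling \eqref{eq:work} gives $W_{T+1}(u_T)\le\sum_t\psi_t(u_t)+\lambda\cP_T(\mathbf u)$, where $\psi_t(u_t)=-\ell_t+c|\ell_t|$. Since $\E\xi=0$,
\[
\Phi_{T+1}\ge-W_{T+1}(u_T)\ge\sum_t\ell_t-c\sum_t|\ell_t|-\lambda\cP_T(\mathbf u).
\]
Let $S=\sum_t|\ell_t|$ and $B=32\kappa(D+\cP_T(\mathbf u))$. We have shown that $\sum_t\ell_t\le c_jS+B/c_j$ for every $j$. This implies
\[
\sum_t\ell_t\le\gamma S+\frac{2B}\gamma\qquad\text{for every }\gamma>0 .
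\]
Indeed, if $1/T\le\gamma\le1$, some $c_j$ lies in $[\gamma/2,\gamma]$. If $\gamma>1$, then $\sum_t\ell_t\le S\le\gamma S$. If $\gamma<1/T$, then $\sum_t\ell_t\le TD\le2B/\gamma$. The infimum over $\gamma$ is $2\sqrt{2BS}$, which is the right side of \eqref{eq:master}. \hfill$\blacksquare$

\section{Polynomial-Time Implementation}\label{sec:time}

Assume that $\X$ is presented so that convex programs over products of copies of $\X$ can be solved to additive accuracy $\varepsilon$ in polynomial time. Balls and explicit polytopes are examples. Fix $t$ and $j$. For given $\xi$, the maximizer in \eqref{eq:steiner} is the last block of a solution of the concave program
\[
\max_{v_1,\dots,v_t\in\X}\ \ip\xi{v_t}-\sum_{s<t}\bigl(\psi_s(v_s)+\lambda\|v_{s+1}-v_s\|\bigr).
\]
Let $\hat v(\xi)$ be the last block of a feasible $\varepsilon$-optimal solution.

\paragraph{Bias.}
For a unit vector $e$ and $s>0$,
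\[
h_t(\xi+se)\ge h_t(\xi)-\varepsilon+s\ip e{\hat v(\xi)}.
\]
The total variation distance between the laws of $\xi+z$ and $\xi$ is at most $\|z\|/\sigma$. Thus $\|\E\nabla h_t(\xi+z)-y_t\|\le D\|z\|/\sigma$. Taking expectations in the display and integrating the gradient from $0$ to $se$, we get
\[
\ip e{\E\hat v(\xi)-y_t}\le\frac\varepsilon s+\frac{Ds}\sigma .
\]
With $s=\sigma/(4T)$ and $\varepsilon=D\sigma/(16T^2)$, this gives $\|\E\hat v(\xi)-y_t\|\le D/(2T)$.

\paragraph{Sampling.}
Let $\hat y_t\in\X$ be the average of $n$ independent copies of $\hat v(\xi)$. Its expected distance from its mean is at most $D/\sqrt n$, and changing one sample changes that distance by at most $D/n$. By McDiarmid's inequality, $n=O(T^2\log(T/\delta))$ makes the distance at most $D/(2T)$ with probability $1-\delta/(TJ)$, conditionally on the past. By a union bound, step 1 of PST is valid for all $t$ and $j$ with probability at least $1-\delta$. On that event, all our upper bounds hold as stated.

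\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In both parts we draw the losses at random, independently of the algorithm, and then average.

\subsection{Part (a): Dependence on the Dimension}

We repeat the coordinate-by-coordinate construction for a fixed target (see \cite{stbo}), modified to make the minimizers unique. Center $\X$ at the origin, and let
\[
N=1+\lfloor P/D\rfloor,\qquad m=\min\{d,\lfloor T/N\rfloor\},\qquad a=\frac D{2\sqrt m}.
\]
There are $N$ phases of $m$ rounds. For each phase, draw $v$ independently and uniformly from $[-a,a]^m\times\{0\}^{d-m}\subset\X$. The loss in round $i$ of the phase is
\[
f(x)=G\max\bigl\{|x^{(i)}-v^{(i)}|,\ \varepsilon\|x-v\|\bigr\},\qquad0<\varepsilon\le1 .
\]
It is convex and $G$-Lipschitz, with unique minimizer $v$. Any remaining rounds repeat the last loss. The path length is at most $(N-1)D\le P$.

First run the algorithm with $\varepsilon=0$. The point played in round $i$ of a phase is then independent of $v^{(i)}$. So the error $|x_t^{(i)}-v^{(i)}|$ has mean at least $a/2$, and it is at most $\varepsilon D$ with probability at most $\varepsilon D/a$. If the error exceeds $\varepsilon D$ in all $Nm$ rounds, the true losses have the same values and gradients at the played points, and the two runs coincide on those rounds. Hence, for small enough $\varepsilon$,
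\[
\E R(T;\mathbf u^*)\ge\frac{GNma}2-GTD\cdot\frac{T\varepsilon D}a\ge\frac{GDN\sqrt m}5 .
\]
The claim follows from $N\ge(D+P)/(2D)$ and $m\ge\min\{d,T/(2N)\}$.

\subsection{Part (b): Dependence on the Horizon}

\paragraph{Construction.}
Let $k\ge2$ be the largest integer with $k^{2k}\le T$, so that $k=\Theta(\log T/\log\log T)$. Put $M=k^2$, $\theta=M^{-k}$ and $s_i=M^i\theta$. We use $1/(k\theta)=k^{2k-1}$ independent episodes of $k$ rounds, after which the target stays at $0$. Each episode has one of the following types.
\begin{itemize}
\item \emph{Ramp $j$}, for $1\le j\le k-2$, has probability $M^{-j}/2$. The target is $s_i$ in round $i\le j$, and $0$ afterwards.
\item \emph{Jump} has probability $k\theta/2$. The target is $1$ in rounds $1,\dots,k-1$, and $0$ in round $k$.
\item \emph{Ramp $0$} has the remaining probability, which is at least $1/2$. The target is $0$ throughout.
\end{itemize}
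Each ramp $j\ge1$ adds at most $2s_jM^{-j}/2=\theta$ to the expected path length of an episode, and the jump adds at most $k\theta$. Summing over episodes gives $\E\cP_T(\mathbf u^*)\le2$.

\paragraph{Loss in one episode.}
Condition on the algorithm's random bits and on the earlier episodes. Let $z_i$ be the point it plays in round $i$ if all earlier subgradients in the episode were $-1$.

Suppose first that $z_i<s_i$ for all $i\le k-1$. A jump then produces exactly this history, and each of these rounds costs at least $1-s_{k-1}\ge3/4$. The expected loss is at least $\frac{k\theta}2\cdot\frac{3(k-1)}4\ge k^2\theta/6$.

Otherwise, let $i\le k-1$ be the first index with $z_i\ge s_i$. Under ramp $i-1$, the first $i-1$ subgradients are $-1$, and round $i$ costs $z_i\ge s_i$. The expected loss is at least $M^{-(i-1)}s_i/2=k^2\theta/2$.

Summing over episodes, $\E R(T;\mathbf u^*)\ge k/6$. The assumed guarantee gives $\E R(T;\mathbf u^*)\le3K$, so $K\ge k/18$. \hfill$\blacksquare$

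\section{Proof of Theorem~\ref{thm:explower}}\label{sec:explower}

Let $\nu=(2T^2/(P^2d))^{1/3}$ and $n=\lceil\nu\rceil$. Since $d^2\le T/P$ and $P\ge3$, we have $d\le\nu\le n\le2\nu$ and $nd\le2^{4/3}T/P\le T$. Use $N=\lfloor T/(nd)\rfloor\ge T/(2nd)$ phases. In each phase, every coordinate $i$ is used in $n$ rounds, with loss
\[
f_t(x)=(x^{(i)}-\epsilon_t)^2,
\]
where the $\epsilon_t$ are independent uniform signs. These losses are $4$-Lipschitz and $\frac18$-exp-concave on $\X$. The algorithm's expected loss is at least $1$ in each such round. Any remaining rounds have zero loss, and the comparator does not move in them.

For a given phase, let $Z_i$ be the sum of the $n$ signs for coordinate $i$. Throughout the phase, the comparator has $u^{(i)}=\operatorname{sign}(Z_i)/\sqrt{2n}$. Its norm is at most $\sqrt{d/(2n)}\le1$, and
\[
\cP_T(\mathbf u)\le N\sqrt{2d/n}\le\frac{\sqrt2\,T}{n^{3/2}\sqrt d}\le P .
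\]
Khintchine's inequality gives $\E|Z_i|\ge\sqrt{n/2}$. So the comparator's expected loss on these $n$ rounds is at most
\[
n-\frac{2\,\E|Z_i|}{\sqrt{2n}}+\frac12\le n-\frac12 .
\]
The expected regret is therefore at least
\[
\frac{Nd}2\ge\frac T{8\nu}\ge\frac1{11}\,d^{1/3}T^{1/3}P^{2/3},
\]
and some realization of the signs attains this bound. \hfill$\blacksquare$

\end{document}
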